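# A Short Proof of Consistency for Bayesian Inference of Day-to-Day Traffic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Yin, Lynch and Liu (2026) proved that, in a stochastic day-to-day route choice model, the posterior mean of the behavioral parameters converges almost surely to the truth when travel costs are persistently exciting. Their proof rests on a uniform strong law for martingale differences. This paper proves the same theorem with no law of large numbers, equicontinuity or covering argument. The normalized likelihood is deterministically at most a polynomial in the horizon times the square root of the likelihood ratio, and one expectation then finishes the proof. The argument also allows boundary parameters, and it needs the accumulated information only to grow faster than logarithmically. The companion identifiability theorem is obtained from an explicit inversion formula.

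## 1. Introduction

Day-to-day traffic models describe how commuters revise their routes in the light of past travel costs. Fitting such a model is meaningful only if a long record of choices reveals the behavior that produced it. Wu et al. (2026) settled this question for an individual-level version of the dynamics of Horowitz (1984). They showed that the parameters are identifiable and, as their main theoretical result, that the posterior mean is strongly consistent. The difficulty is that the choice distribution changes every day and need not settle down, while a continuum of wrong parameters must be rejected simultaneously.

Two lines of earlier work address this difficulty. The first controls the log-likelihood uniformly over the parameter space. The proof of Wu et al. (2026), the only earlier proof of their theorem known to us, is of this kind. It applies a martingale strong law at each parameter, derives gradient bounds that are uniform in time, and obtains uniform convergence from a finite cover. It then estimates the numerator and the denominator of the posterior separately. Miller (2021) gives general theorems in this tradition. They assume that the average log-likelihood converges, which is not assumed here.

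The second line works with the square root of the likelihood ratio, whose expectation is easy to bound (Ibragimov and Has'minskii, 1981; Walker, 2004; Zhang, 2006). The task is then to return from the square root to the actual posterior. The closest precedent for this paper is Walker and Hjort (2001); see also the account in Bariletto et al. (2025, Section 3.1). For independent and identically distributed data, they write the likelihood ratio as a product of two square roots and bound one of them at the maximum likelihood estimator. This leaves two further almost-sure estimates to be supplied, one for the maximized likelihood ratio and one for the denominator.

This paper uses their square-root device but normalizes the likelihood first. Let $L_T$ be the likelihood after $T$ days, let $f_T=L_T/\int L_T$, and let $\phi_0$ be the true parameter. Then

$$
f_T(\phi)=\sqrt{f_T(\phi)\,f_T(\phi_0)}\;\sqrt{\frac{L_T(\phi)}{L_T(\phi_0)}}. \tag{1}
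$$

A probability density on a box whose logarithm has a polynomial Lipschitz constant has at most polynomial height. The first factor in (1) is therefore polynomial in $T$ for every data set, and neither further estimate is needed. The contributions are as follows:

- *A simpler proof of consistency.* Two elementary inequalities and Tonelli's theorem replace the uniform strong law. The prior enters only in the last line.
- *Weaker hypotheses at no extra cost.* The true parameter may lie on the boundary, the learning rate need not be bounded away from zero, and information may accumulate sublinearly.
- *Explicit identification.* A change of variables removes the case distinction from the original identifiability proof and gives the parameters in closed form.

Section 2 sets out the model and the theorems. Section 3 treats sparse excitation and anonymized data, and Section 4 concludes. All proofs are in Appendix A and use no result from the works cited above.

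## 2. Model and Estimation

The model, definitions and assumptions in this section are those of the pooled setting of Wu et al. (2026).

### 2.1. Individual Day-to-Day Choice Model

Each day, each of $N$ commuters either takes a path in $[M]=\{1,\dots,M\}$ or stays home, which is recorded as choice $0$. Let $c_t\in[-C,C]^M$ be the vector of path costs on day $t$. The perceived costs start from a known vector $V_1\in[-C,C]^M$ and evolve by

$$
V_{t+1}=(1-\eta)V_t+\eta c_t. \tag{2}
$$

The parameter $\phi=(\eta,\theta,\rho)$ consists of the learning rate, the logit scale and the probability of staying home. The choice probabilities are

$$
p_t(0\mid\phi)=\rho,\qquad 
p_t(i\mid\phi)=(1-\rho)\frac{e^{-\theta V_t(i)}}{\sum_{m\in[M]}e^{-\theta V_t(m)}},\quad i\in[M]. \tag{3}
$$

Write $X_t^n$ for the choice of commuter $n$ on day $t$, and $\mathcal F_t$ for the $\sigma$-algebra generated by the costs and choices through day $t$. Each $p_t(\cdot\mid\phi)$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the choices $X_t^1,\dots,X_t^N$ are independent with distribution $p_t(\cdot\mid\phi_0)$. This formulation covers deterministic costs, exogenous random costs, and costs that respond to the commuters' choices.

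### 2.2. Estimation

For a parameter space $\Theta$ and a prior density $\pi$, the likelihood and the posterior mean are

$$
L_T(\phi)=\prod_{t=1}^T\prod_{n=1}^N p_t(X_t^n\mid\phi),\qquad
\hat\phi_T=\frac{\int_\Theta \phi\,\pi(\phi)L_T(\phi)\,d\phi}{\int_\Theta \pi(\phi)L_T(\phi)\,d\phi}. \tag{4}
$$

The estimator is unchanged if $L_T$ is replaced by the normalized likelihood

$$
f_T(\phi)=\frac{L_T(\phi)}{\int_\Theta L_T(\psi)\,d\psi}. \tag{5}
$$

This is a probability density on $\Theta$ that does not involve the prior.

### 2.3. Theoretical results

#### 2.3.1. Identifiability

The first question is whether the distribution of the data determines the parameters.

**Definition 1 (Identifiability).** Fix the costs $c_1,\dots,c_T$. The model is identifiable if distinct parameters in $(0,1)\times(0,\infty)\times(0,1)$ give distinct joint distributions of the choices on days $1,\dots,T$.

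**Assumption 1 (Dynamic richness).** We have $T\ge3$, and $c_t(i)-c_t(j)\ne V_1(i)-V_1(j)$ for some paths $i,j$ and some day $t\le T-2$.

**Theorem 1** (Wu et al., 2026, Theorem 1). *Assumption 1 implies that the model is identifiable.*

#### 2.3.2. Consistency

The second question is whether a single long record recovers the parameters.

**Definition 2 (Consistency).** The estimator is consistent if $\hat\phi_T\to\phi_0$ almost surely as $T\to\infty$, with $N$ fixed.

The information accumulated against a parameter $\phi$ is measured by the Kullback–Leibler divergence $\mathrm{KL}(p\Vert q)=\sum_x p(x)\log(p(x)/q(x))$. Put

$$
K_T(\phi)=\sum_{t=1}^T \mathrm{KL}\big(p_t(\cdot\mid\phi_0)\,\Vert\,p_t(\cdot\mid\phi)\big),\qquad
A_\epsilon=\{\phi\in\Theta:\Vert\phi-\phi_0\Vert\ge\epsilon\}.
$$

An infimum over an empty set is $+\infty$.

**Assumption 2 (Persistent excitation).** For every $\epsilon>0$ there is $\kappa(\epsilon)>0$ such that

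$$
\liminf_{T\to\infty}\ \frac1T\inf_{\phi\in A_\epsilon}K_T(\phi)\ge\kappa(\epsilon)\quad\text{a.s.}
$$

In words, evidence against parameters away from the truth builds up at a linear rate.

**Theorem 2.** *Suppose:*

1. *$\Theta=[\eta_{\min},\eta_{\max}]\times[\theta_{\min},\theta_{\max}]\times[\rho_{\min},\rho_{\max}]\subset[0,1]\times[0,\infty)\times(0,1)$ has positive volume;*
2. *$\phi_0\in\Theta$;*
3. *$\pi$ is continuous on $\Theta$ and $\pi(\phi_0)>0$.*

*Then Assumption 2 implies that the estimator is consistent. So does the weaker condition*

$$
\frac{1}{\log T}\inf_{\phi\in A_\epsilon}K_T(\phi)\to\infty\quad\text{a.s., for every }\epsilon>0. \tag{6}
$$

This contains Theorem 2 of Wu et al. (2026). That theorem uses Assumption 2 and requires in addition that $\Theta\subset(0,1)\times(0,\infty)\times(0,1)$ and that $\phi_0$ be an interior point.

## 3. Model Extensions

### 3.1. Sparse Excitation

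Condition (6) allows two routes to have equal costs except during incidents that become increasingly rare. The following example shows that it is strictly weaker than Assumption 2.

**Proposition 1.** *Let $M=2$ and $V_1=0$. Suppose $c_t(1)-c_t(2)$ equals $1$ when $t$ is a perfect square and $0$ otherwise. Let $\Theta\subset(0,1)\times(0,\infty)\times(0,1)$ be a compact box of positive volume containing $\phi_0$. Then Assumption 2 fails and condition (6) holds.*

### 3.2. Anonymized Observations

Suppose that only the daily number of commuters making each choice is recorded. As Wu et al. (2026) observe, the likelihood of these counts is $L_T$ times a product of multinomial coefficients that does not depend on $\phi$. This factor cancels in (4), so Theorem 2 applies unchanged.

## 4. Conclusion

Consistency in the pooled day-to-day model follows from a deterministic bound on the height of the normalized likelihood and an expectation computed at one parameter at a time. No uniform convergence of the log-likelihood is required.

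The proof uses only two properties of the choice probabilities. They are bounded away from zero, and their Lipschitz constants in the parameter grow at most polynomially in time. In particular, it does not use the fact that exponential smoothing forgets the past, which suggests applying it to learning rules with long memory. Consistency for the population distribution in the hierarchical model is a separate question and is not addressed here.

## Appendix A. Proof of Main Results

### Proof for Theorem 1.

The distribution of the choices determines each $p_t$ as a marginal, and hence determines $\rho=p_1(0)$. For the paths $i,j$ of Assumption 1, it also determines

$$
u_t=\log\frac{p_t(j)}{p_t(i)}-\log\frac{p_1(j)}{p_1(i)}.
$$

The numbers $d_t=c_t(i)-c_t(j)-\big(V_1(i)-V_1(j)\big)$ are known. By (2) and (3),

$$
u_1=0,\qquad u_{t+1}=(1-\eta)u_t+\theta\eta\, d_t.
$$

Like Wu et al. (2026), we look at the first informative day. Let $s\le T-2$ be the first day with $d_s\neq0$. Then $u_s=0$ and $u_{s+1}=\theta\eta d_s\ne0$. Dividing the equation for $u_{s+2}$ by $u_{s+1}$ gives

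$$
\eta=1+\frac{d_{s+1}}{d_s}-\frac{u_{s+2}}{u_{s+1}},\qquad\text{and then}\qquad \theta=\frac{u_{s+1}}{\eta\, d_s}.\qquad\square
$$

### Proof for Theorem 2.

Assumption 2 implies (6), so we assume (6). The constants $a,b,B,\gamma$ below are positive, nonrandom and independent of $T$ and $\phi$. Write $|\Theta|$ for the volume of $\Theta$ and $D$ for its diameter.

By (2), every $V_t$ lies in $[-C,C]^M$. By (3), each $\log p_t(x\mid\phi)$ is a smooth function of $(\theta,\rho,V_t)$, the same for all $t$, and its arguments range over a fixed compact box. This function is therefore bounded and Lipschitz. In particular, $p_t(x\mid\phi)\ge a$ for all $t,x,\phi$ and some $a>0$.

We bound the two factors in (1) in turn. The first bound is the familiar small-neighborhood estimate for a marginal likelihood. Wu et al. (2026) use such an estimate at $\phi_0$; here it is used at every point.

**Lemma 1.** *There is a constant $B$ such that $f_T(\phi)\le BT^6$ for all $T\ge1$, all $\phi\in\Theta$ and all data.*

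*Proof for Lemma 1.* Let $V_t$ and $V_t'$ be the perceived costs under learning rates $\eta$ and $\eta'$. Then $V_1=V_1'$ and

$$
V_{t+1}-V'_{t+1}=(1-\eta)(V_t-V'_t)+(\eta-\eta')(c_t-V'_t),
$$

so $\Vert V_t-V_t'\Vert_\infty\le 2Ct\,|\eta-\eta'|$. Summing over the $NT$ observations gives, for some constant $b$,

$$
|\log L_T(\phi)-\log L_T(\phi')|\le bT^2\Vert\phi-\phi'\Vert.
$$

Shrink $\Theta$ toward $\phi$ to obtain the box $Q=\phi+T^{-2}(\Theta-\phi)\subset\Theta$. It has volume $T^{-6}|\Theta|$, and all its points are within $DT^{-2}$ of $\phi$. Hence

$$
1\ge\int_Q f_T\ge T^{-6}|\Theta|\,e^{-bD}f_T(\phi).\qquad\blacksquare
$$

The second bound is the standard Hellinger affinity calculation, which we give in full.

**Lemma 2.** *With $\gamma=Na/8$, for all $T\ge1$ and $\phi\in\Theta$,*

$$
\mathbb E\left[\sqrt{\frac{L_T(\phi)}{L_T(\phi_0)}}\;e^{\gamma K_T(\phi)}\right]\le1.
$$

*Proof for Lemma 2.* Let $p=p_t(\cdot\mid\phi_0)$ and $q=p_t(\cdot\mid\phi)$, with sums running over the $M+1$ choices. Since $\log z\le z-1$, $q\ge a$ and $(\sqrt p+\sqrt q)^2\le4$,

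$$
\mathrm{KL}(p\Vert q)\le\sum\frac{(p-q)^2}{q}\le\frac4a\sum(\sqrt p-\sqrt q)^2=\frac8a\Big(1-\sum\sqrt{pq}\Big).
$$

Thus $\sum\sqrt{pq}\le e^{-(a/8)\mathrm{KL}(p\Vert q)}$. The random variable in the lemma is a product of $T$ positive daily factors. The factor for day $t$ is $\mathcal F_t$-measurable, and its conditional expectation given $\mathcal F_{t-1}$ is

$$
\Big(\sum\sqrt{pq}\Big)^N e^{\gamma\,\mathrm{KL}(p\Vert q)}\le1.
$$

Conditioning successively on $\mathcal F_{T-1},\dots,\mathcal F_0$ proves the claim. $\blacksquare$

Identity (1) holds because $f_T(\phi)/f_T(\phi_0)=L_T(\phi)/L_T(\phi_0)$. Together with the two lemmas, it gives

$$
\mathbb E\big[f_T(\phi)\,e^{\gamma K_T(\phi)}\big]\le BT^6\qquad\text{for every }\phi\in\Theta. \tag{7}
$$

By Tonelli's theorem,

$$
\mathbb E\sum_{T\ge1}T^{-8}\int_\Theta f_T\,e^{\gamma K_T}\,d\phi\le B|\Theta|\sum_{T\ge1}T^{-2}<\infty.
$$

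The series on the left therefore converges almost surely, so its terms are eventually at most $1$. From then on, for every $\epsilon>0$,

$$
\int_{A_\epsilon}f_T\,d\phi\le T^8\exp\Big(-\gamma\inf_{A_\epsilon}K_T\Big).
$$

By (6), almost surely the right side tends to zero for all $\epsilon\in\{1,\tfrac12,\tfrac13,\dots\}$. On this event the probability densities $f_T$ concentrate at $\phi_0$, so $\int_\Theta h f_T\,d\phi\to h(\phi_0)$ for every continuous $h$ on the compact set $\Theta$. Taking $h(\phi)=\phi\,\pi(\phi)$ and $h(\phi)=\pi(\phi)$ yields

$$
\hat\phi_T=\frac{\int_\Theta\phi\,\pi f_T\,d\phi}{\int_\Theta\pi f_T\,d\phi}\longrightarrow\frac{\phi_0\,\pi(\phi_0)}{\pi(\phi_0)}=\phi_0\quad\text{a.s.}\qquad\square
$$

### Proof for Proposition 1.

The choice distribution on day $t$ is determined by $\rho$ and the log-odds

$$
y_t(\phi)=\theta\big(V_t(1)-V_t(2)\big)=\theta\eta\sum_{k\ge1:\ k^2<t}(1-\eta)^{t-1-k^2}.
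$$

These numbers are nonnegative, and summing the geometric series gives $\sum_{t\le T}y_t(\phi)\le\theta_{\max}\sqrt T$.

Choose $\phi\ne\phi_0$ in $\Theta$ with $\rho=\rho_0$. Each log-probability is $1$-Lipschitz in $y_t$, so

$$
K_T(\phi)\le\sum_{t\le T}|y_t(\phi)-y_t(\phi_0)|\le2\theta_{\max}\sqrt T.
$$

Hence Assumption 2 fails.

To verify (6), note that $0\le y_t\le\theta_{\max}$ and that the two costs agree on the $2k-2$ days preceding day $k^2$. Thus $y_{k^2}\le\theta_{\max}(1-\eta_{\min})^{2k-2}$, and (2) gives

$$
\big(y_{k^2+1},\,y_{k^2+2}\big)\to\big(\theta\eta,\ \theta\eta(1-\eta)\big)\quad\text{uniformly on }\Theta\text{ as }k\to\infty.
$$

The sum of the divergences on days $k^2+1$ and $k^2+2$ therefore converges uniformly to a continuous function $J(\phi)\ge0$. This function vanishes only when $\big(\rho,\theta\eta,\theta\eta(1-\eta)\big)$ takes its true value, which forces $\phi=\phi_0$. It thus has a positive minimum on each nonempty $A_\epsilon$, since these sets are compact. The pairs of days are disjoint, and $\sqrt T+O(1)$ of them occur by day $T$. Consequently

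$$
\liminf_{T\to\infty}\ T^{-1/2}\inf_{A_\epsilon}K_T\ge\min_{A_\epsilon}J>0,
$$

which implies (6). $\square$
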